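# Diversity Maximization under Matroid Constraints in Streams with Deletions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diversity maximization under a matroid constraint asks for $k$ points of a dataset that are independent in a given matroid and as far apart as possible. In doubling metrics, it admits small $(1-\epsilon)$-coresets that can be computed in one pass over a stream of insertions. We ask whether this remains true when points of an $n$-point universe can also be deleted, and show that the answer depends on the matroid. For partition and transversal matroids, memory polynomial in $k$, $1/\epsilon$ and $\log n$ suffices. For general matroids and constant $k\ge3$ and $\epsilon$, the memory required is $n^{1-\Theta(1/k)}$ bits, and it is $\tilde\Theta(\sqrt n)$ for $k=3$. Our algorithms run in polynomial time, while the lower bound is unconditional and holds for points on a line and every approximation ratio. Furthermore, if a feasible solution is supplied in advance, the best ratio attainable for the sum of distances with $n^{o(1)}$ memory is $\Theta(1/k)$.

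## 1 Introduction

A common way to summarize a large dataset is to select a few mutually dissimilar elements. The selection often has to respect a side condition, such as quotas on categories, which can be modeled by a matroid. This gives the problem of *Diversity Maximization under Matroid Constraint* (DMMC): find an independent set of $k$ points that maximizes a given function of their pairwise distances.

Ceccarello, Pietracaprina and Pucci [6] solve DMMC in doubling metrics by clustering the data and keeping a few representatives of each cluster. The representatives form a *coreset*, a subset that contains a nearly optimal solution. Their constructions treat partition, transversal and general matroids separately, and their memory bounds cover only the first two types. When points are only inserted, this distinction can be avoided, because a basis of each cluster is a good set of representatives for every matroid (see Lemma 1).

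Datasets also lose elements, and a representative may be among those lost. In this paper we ask whether these coresets can be computed in small memory from a stream with deletions. In this setting the type of the matroid changes the memory requirement exponentially.

### 1.1 Related work

For the sum of distances, local search approximates DMMC within a factor arbitrarily close to $1/2$ [1, 5]. Coresets for unconstrained diversity maximization were studied in [12], and the max-min objective with quotas was studied for insertion-only streams in [22]. Deletions are supported by the data structure of Pellizzoni, Pietracaprina and Pucci [21] for matroid center and unconstrained diversity, but it stores the whole dataset. Deletion-robust summaries for submodular maximization over matroids grow with the number of deletions [8].

For some matroids, independent sets can be recovered from small linear sketches, as shown for spanning forests [2] and matchings [7]. Kale [16] proves a streaming lower bound for matroid center that is quadratic in the rank. For general matroids of constant rank under deletions, we know of no earlier sublinear upper bound or polynomial lower bound, even for finding a basis.

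The closest work to our lower bounds is by Khanna, Padaki, Singal and Waingarten [18]. They prove that approximating the diameter under deletions requires polynomial memory in general metrics. We borrow their plan of hiding a point behind a random set and passing to linear sketches. Their hardness comes from a high-dimensional metric and uses very long streams. Ours comes from the matroid and holds on a line, for streams of polynomial length.

Reductions from streaming algorithms to linear sketches appear in [19, 3, 11, 17], and for streams of polynomial length in [13]. We prove the version we need (Lemma 3) for completeness, using the entropy increment argument for random walks [15]. Lemma 4 is in the spirit of the minrank bounds for random graphs [10], and is proved by sample compression [20]. Our hard matroids use the uncrossing method of Balcan and Harvey [4], and Lemma 7 is a special case of their construction. The recursion in Subsection 3.3 resembles Wigderson's coloring algorithm [23].

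### 1.2 Our contribution

Let the points come from a universe of size $n$ and constant doubling dimension $D$, and let $\tau=\Theta((k/\epsilon)^D)$. We give one-pass, polynomial-time algorithms that support deletions and return a $(1-\epsilon)$-coreset of at most $k\tau$ points for all five diversity functions of [6]. Table 1 lists their memory, together with our main lower bound. Throughout, $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide powers of $\log n$.

| Matroid type | Memory in bits | Reference |
|---|---|---|
| partition, transversal | $\tilde O(k^2\tau)$ | Theorem 1 |
| general | $\tilde O(\tau\, n^{1-1/(k-1)})$ | Theorem 2 |
| general, $3\le k\le n^{1/3}$ | $\tilde\Omega(\sqrt n+n^{1-9/(2k+2)})$ | Theorem 3 |

*Table 1: Memory for DMMC in one pass with deletions.*

For general matroids and constant $\epsilon$, the memory is thus polylogarithmic for $k=2$ and $\tilde\Theta(\sqrt n)$ for $k=3$. It is $n^{1-\Theta(1/k)}$ for larger constant $k$, and nearly linear once $k$ reaches $\log n$. The lower bound applies to finding any feasible solution, even with full knowledge of the matroid and unlimited time.

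Feasibility is not the only obstacle. Suppose that the algorithm is given a feasible solution that is never deleted. For the sum of distances, ratio $1/k$ is then attainable with polylogarithmic memory, whereas ratio $12/k$ requires polynomial memory (Theorem 4).

These two lower bounds use streams in which a point may be present in several copies, as in [18]. For algorithms that make polynomially many independence queries, the bound $n^{1-O(1/k)}$ also holds without multiple copies (Theorem 5).

### 1.3 Organization of the paper

Section 2 defines the problem and the model. Section 3 presents the coreset constructions, and Section 4 proves the lower bounds. Section 5 discusses what remains open.

## 2 Preliminaries

### 2.1 Matroids

A *matroid* on a finite set $U$ is a nonempty family of *independent* sets, closed under subsets, such that for each $W\subseteq U$ all maximal independent subsets of $W$ have the same size. These subsets are the *bases* of $W$, and their size is $\operatorname{rank}(W)$. The *span* of $W$ consists of the points whose addition does not increase its rank. As in [6], all singletons are assumed to be independent. Two points are *parallel* if each is in the span of the other.

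In a *partition matroid*, each point has one category, and a set is independent if it respects a quota for each category. In a *transversal matroid*, a point may have several categories, and a set is independent if its points can be matched to distinct categories. We allow $|U|^{O(1)}$ categories, with no further limit on the number per point.

Sets of more than $k$ points play no role, so we declare them dependent. Ranks, spans and bases always refer to this truncated matroid.

### 2.2 Problem definition

Let $k\ge2$, and let $S$ be a set of rank $k$ in a metric space with distance $\operatorname{dist}$. A *feasible solution* is an independent $k$-subset of $S$. The DMMC problem asks for one of maximum diversity. The diversity is either the sum of pairwise distances (*sum-DMMC*), or the minimum weight of a spanning star, spanning tree, Hamiltonian cycle or balanced cut.

A set $T\subseteq S$ is a *$(1-\epsilon)$-coreset* if it contains a feasible solution whose diversity is at least $1-\epsilon$ times the optimum. Let $\Delta_S$ be the diameter of $S$.

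**Fact 1** ([6, Lemmas 1 and 2]). *Let $T\subseteq S$. Suppose that every feasible solution $X$ has an injection $p:X\to T$ such that $p(X)$ is independent and $\operatorname{dist}(x,p(x))\le\epsilon\Delta_S/(8k)$ for all $x\in X$. Then $T$ is a $(1-\epsilon)$-coreset for all five diversity functions.*

### 2.3 Dynamic streams

The metric and the matroid are defined on a universe $U=\{1,\dots,n\}$ and are accessed through oracles. For partition and transversal matroids, the oracles also give categories and quotas. A *dynamic stream* is a sequence of $n^{O(1)}$ updates, each inserting or deleting one copy of a point. Multiplicities never become negative. The dataset $S$ is the support of the final multiplicity vector.

"With high probability" means with probability $1-n^{-c}$, for any desired constant $c$. Logarithms are binary.

**Fact 2** ($\ell_0$-sampling [14]). *There is a randomized linear sketch of $\tilde O(1)$ bits for integer vectors with $n$ polynomially bounded entries that, with high probability, returns a nonzero coordinate and its value, or correctly reports that there is none.*

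We call this sketch a *sampler*. From $t$ independent samplers we can recover $\min\{t,|S|\}$ distinct points of $S$, by subtracting the points already found before querying the next sampler.

### 2.4 Doubling dimension

We assume that nonzero distances lie between $1$ and $n^{O(1)}$, and that $U$ has constant doubling dimension $D$: each ball is covered by $2^D$ balls of half the radius. For each level $j=-1,0,\dots,O(\log n)$, fix a partition $\mathcal P_j$ of $U$ into *cells* of diameter at most $2^j$, such that a set of diameter $\Delta$ meets $O((1+\Delta/2^j)^D)$ cells. The Voronoi cells of a maximal $2^{j-1}$-separated set have these properties. The cells of $\mathcal P_{-1}$ are singletons.

We assume that an oracle names the cell of a point. For grid points in fixed dimension one can use cubical cells, and the oracle just rounds coordinates.

## 3 Coresets

We first reduce coreset construction to finding a basis, and then solve the latter problem for each type of matroid.

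### 3.1 Coreset construction

The following exchange argument is known (see [16, 21]).

**Lemma 1.** *Let $S$ be partitioned into clusters of diameter at most $\epsilon\Delta_S/(8k)$, and let $T$ consist of one basis of each cluster. Then $T$ is a $(1-\epsilon)$-coreset.*

*Proof.* Let $X$ be feasible, let $x\in X\setminus T$, and let $B$ be the chosen basis of the cluster of $x$. The point $x$ is spanned by $B$ but not by $X-x$. Hence some $y\in B$ is not spanned by $X-x$, and $X-x+y$ is feasible. Replacing the points of $X\setminus T$ one at a time gives the injection required by Fact 1. ∎

A *basis sketch* is a randomized linear sketch that, with high probability, returns a basis of the support of a multiplicity vector.

Let $\tau=C(k/\epsilon)^D$ for a large constant $C$. For each level $j$, we keep $\tau+1$ samplers for the vector of total multiplicities of the cells of $\mathcal P_j$. We also draw $O(\log n)$ pairwise independent hash functions from these cells to $2\tau$ buckets. For each function and bucket, we keep a basis sketch of the points whose cells are mapped to that bucket.

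At the end of the stream, we use the samplers to find the lowest level with at most $\tau$ nonempty cells, and to list those cells. For each of them, we find a bucket in which it is the only nonempty cell, and extract a basis. We return the union of these bases.

**Lemma 2.** *If a basis sketch takes $s$ bits, the above procedure uses $\tilde O(\tau s)$ bits and, with high probability, returns a $(1-\epsilon)$-coreset of at most $k\tau$ points.*

*Proof.* Let $j^*$ be the highest level with $2^{j^*}\le\epsilon\Delta_S/(8k)$, or $-1$ if there is none. Then $\Delta_S/2^{j^*}<16k/\epsilon$, so at most $\tau$ cells of $\mathcal P_{j^*}$ meet $S$. The selected level is therefore at most $j^*$, and its cells have diameter at most $\epsilon\Delta_S/(8k)$. Each hash function isolates a given nonempty cell with probability at least $1/2$. With high probability we thus obtain a basis of the part of $S$ in each cell, and Lemma 1 applies. ∎

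### 3.2 Partition and transversal matroids

For these matroids we sample categories. Let $G$ be a random set containing each category with the same probability $p\in[1/(4k),1/(2k)]$, pairwise independently. A *probe* consists of such a set $G$ and a sampler for the points having a category in $G$. The basis sketch has $k$ independent groups of $O(k\log n)$ independent probes.

**Theorem 1.** *For partition and transversal matroids, a $(1-\epsilon)$-coreset of at most $k\tau$ points can be computed from a dynamic stream, with high probability, in one pass, polynomial time and $\tilde O(k^2\tau)$ bits.*

*Proof.* Let $X$ be independent with $|X|<k$. There is a set $C_X$ of at most $|X|$ categories such that, for $u\notin X$, the set $X+u$ is independent exactly when $u$ has a category outside $C_X$. For a partition matroid, take the categories whose positive quota is exhausted. For a transversal matroid, take the categories used by every matching of $X$. This set is unchanged if each point of $X$ retains at most $k$ of its categories, since a point with $k$ categories can always be matched last while avoiding any given category. So $C_X$ can be computed in $\tilde O(k^2)$ bits.

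We grow $X$ from the empty set, using a new group of probes at each step. We select the probes with $G\cap C_X=\emptyset$, remove the points of $X$ from their samplers, and query them. Any returned point extends $X$.

If $X$ is not a basis of the support, some other point of the support has a category $c\notin C_X$. Pairwise independence gives
$$\Pr[c\in G,\ G\cap C_X=\emptyset]\ge p-kp^2\ge 1/(8k).$$
Hence some probe returns a point with high probability. This is a basis sketch of $\tilde O(k^2)$ bits, and Lemma 2 completes the proof. ∎

### 3.3 General matroids

A sample fails to span the support when it is trapped in a large set of low rank. We therefore separate such sets from the universe before the stream begins, and treat them recursively. Assume $k\le1+\log n$. Otherwise $n^{1-1/(k-1)}\ge n/2$, and we can afford to store all multiplicities.

Let $t_j=\lceil n^{1-j/(k-1)}\rceil$ for $0\le j\le k-2$. We build a tree with root $U$, in which a node at depth $j$ is a set of $t_j$ points of rank at most $k-j$. To expand a node $V$ at depth $j<k-2$, set $R=V$ and repeat the following trial.

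> Draw $k-j-1$ points of $R$ uniformly and independently. If they span at least $t_{j+1}$ points of $R$, move the first $t_{j+1}$ of these from $R$ to a new child of $V$.

We stop when $R$ is empty or $\Theta(n^2\log n)$ consecutive trials fail. The final $R$ is the *residue* of $V$. The residues and the nodes at depth $k-2$ partition $U$.

For each residue at depth $j$, the sketch keeps $2t_{j+1}$ samplers. For a node at depth $k-2$, label each point by the smallest point of $U$ parallel to it. For each bit position and bit value, the sketch keeps a sampler for the points of the node whose label has that value in that position. We return a basis of all the recovered points.

**Theorem 2.** *For every matroid, a $(1-\epsilon)$-coreset of at most $k\tau$ points can be computed from a dynamic stream, with high probability, in one pass, polynomial time and $\tilde O(\tau\,n^{1-1/(k-1)})$ bits.*

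*Proof.* We first show that, with high probability, no residue at depth $j$ contains $2t_{j+1}$ points of rank less than $k-j$. Suppose that the current $R$ contains such a set $K$, and consider a trial. As long as the points drawn span fewer than $t_{j+1}$ points of $R$, the next draw falls in $K$ and outside their span with probability at least
$$t_{j+1}/t_j\ge \tfrac12 n^{-1/(k-1)}.$$
At most $k-j-1$ such draws span $K$. The trial therefore succeeds with probability at least $2^{1-k}/n\ge n^{-2}$, and a union bound proves the claim.

Now consider the points recovered from the residue of a node $V$ at depth $j$. Either they are the whole support in that residue, or they have rank $k-j$ and span $V$. A node at depth $k-2$ has rank at most two. If the support contains two nonparallel points of that node, their labels differ in some position, and the two samplers for that position return nonparallel points. Otherwise, any recovered point spans the support in the node. Thus the recovered points span the entire support.

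There are at most $n/t_j\le n^{j/(k-1)}$ nodes at depth $j$. Each of the $O(\log n)$ depths therefore needs $\tilde O(n^{1-1/(k-1)})$ samplers. A child is stored in $\tilde O(1)$ bits, as the points drawn in its trial together with its last point. To locate a point $u$, we repeatedly descend to the earliest child whose drawn points span $u$ and whose last point is at least $u$. This also lets us scan and sample $R$ without storing it. All steps take polynomial time, and Lemma 2 completes the proof. ∎

As in [6], the final solution is obtained by running a sequential algorithm on the coreset.

## 4 Lower bounds

In this section, an algorithm with $s$ bits of memory is an automaton with at most $2^s$ states. Its transitions may depend on the update, on fresh coins, and on a read-only random string $\omega$ that is not charged to its memory. It ends by outputting at most $k$ points. It must succeed with probability at least $2/3$ on every dynamic stream of length at most $n^7$ whose dataset has rank $k$. Until Subsection 4.4, the automaton may depend arbitrarily on the metric and the matroid. We take $n$ sufficiently large.

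We first show that a family of random sets can hide additional points from every algorithm with small memory. We then build matroids in which the hidden points are needed.

### 4.1 Hiding points behind random sets

Suppose that the algorithm reads a random stream with multiplicity vector $Z$. Let $\sigma$ consist of $\omega$ and the resulting state, and let $\nu_\sigma$ be the law of $Z$ given $\sigma$. For $v\in\mathbb Z^U$, define
$$\|v\|_\sigma=\operatorname{TV}(\nu_\sigma,\nu_\sigma+v),$$
where $\operatorname{TV}$ is total variation distance and $\nu_\sigma+v$ is the shifted law. This function is symmetric and subadditive. Set $\eta=1/(40n^2)$.

**Lemma 3.** *For every algorithm with $s$ bits, there is a random stream of $O(n^6\log n)$ insertions with the following property. With probability at least $15/16$ over $\sigma$, some matrix $P\in\{0,\pm1\}^{(s+5)\times U}$ satisfies $\|v\|_\sigma\le\eta\|v\|_1$ for all $v\in\mathbb Z^U$ with $Pv=0$.*

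*Proof.* Choose $m=O(n^5\log n)$ with $n\log(m+1)/m\le(\eta/64)^2$. Insert independent uniform vectors $X_1,\dots,X_m\in\{0,1\}^U$ in turn. Let $Z_j=X_1+\dots+X_j$, let $\sigma_j$ consist of $\omega$ and the state after $X_j$, and let $h_j=H(Z_j\mid\sigma_j)$. Since $h_0=0$ and $h_m\le n\log(m+1)$, some $j$ satisfies $h_j-h_{j-1}\le(\eta/64)^2$. The required stream is $X_1,\dots,X_{j-1}$, so $\sigma=\sigma_{j-1}$.

Put $\pi=(\sigma_{j-1},\sigma_j)$. Given $\sigma$, the vector $Z_{j-1}$ is independent of $(X_j,\sigma_j)$. Hence the law of $Z_j$ given $(\pi,X_j)$ is $\nu_\sigma+X_j$, and
$$I(X_j;Z_j\mid\pi)=H(Z_j\mid\pi)-h_{j-1}\le h_j-h_{j-1}.$$
Let $\mu_\pi$ be the law of $Z_j$ given $\pi$. By the inequalities of Pinsker and Jensen, the expectation of $\operatorname{TV}(\nu_\sigma+X_j,\mu_\pi)$ is at most $\eta/64$. So, with probability at least $31/32$, the vector $X_j$ belongs to
$$T_\pi=\{x\in\{0,1\}^U:\operatorname{TV}(\nu_\sigma+x,\mu_\pi)\le\eta/2\}.$$
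Given $\sigma$, the vector $X_j$ is uniform and $\pi$ has at most $2^s$ values. The sets $T_\pi$ of size at most $2^{n-s-5}$ thus cover at most $1/32$ of the cube. It follows that $|T_\pi|>2^{n-s-5}$ with probability at least $15/16$.

Assume that this holds. Call a nonzero $v\in\{0,\pm1\}^U$ a *relation* if $\|v\|_\sigma\le\eta$. Every set of $s+5$ coordinates supports a relation, because two members of $T_\pi$ agree outside that set, and their difference is a relation. Let $B$ be a maximal set of coordinates supporting no relation, so that $|B|<s+5$.

For each $u\notin B$, choose a relation $g_u$ supported on $B+u$ whose entry at $u$ is $1$. For $u\in B$, put $g_u=0$. The vector $P_u=\mathbf 1_u-g_u$ is supported on $B$ and has entries in $\{0,\pm1\}$. Let $P$ have these columns, restricted to $B$ and padded with zero rows. If $Pv=0$, then $v=\sum_u v_ug_u$, and subadditivity gives $\|v\|_\sigma\le\eta\|v\|_1$. ∎

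There are few such matrices, so one random family can defeat all of them. Fix sets $L_1,\dots,L_N\subseteq U$ of size $\ell$, where $n/4\le N\le n$, and positive integers $r,t\le n$. Independently for each $i$, let $A_i$ be the set of values of $t$ independent uniform samples from $L_i$. Put
$$d=\left\lfloor \frac{c\,t}{r\log^2n}\right\rfloor$$
for a small absolute constant $c>0$, and assume $d\ge1$. For a matrix $P$ and $A\subseteq U$, let $\langle A\rangle_P$ be the set of points whose column is a $\{0,\pm1\}$-combination of the columns of $A$. An index $i$ is *bad for $P$* if $|L_i\setminus\langle A_i\rangle_P|>\ell/(20r)$.

**Lemma 4.** *With probability $1-o(1)$, every $P\in\{0,\pm1\}^{d\times U}$ has at most $N/20$ bad indices.*

*Proof.* Fix $P$, and put $\gamma=1/(20r)$ and $d'=d\log(2n+1)$. Let $A'$ be a maximal subset of $A_i$ whose columns have distinct subset sums. These sums lie in $\{-n,\dots,n\}^d$, so $|A'|\le d'$. For $a\in A_i\setminus A'$, two distinct subsets of $A'+a$ have the same sum, and exactly one of them contains $a$. Hence $A_i\subseteq\langle A'\rangle_P\subseteq\langle A_i\rangle_P$.

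If $i$ is bad, some set of at most $d'$ samples therefore determines a set $\langle A'\rangle_P$ that misses a $\gamma$ fraction of $L_i$ but contains all the other samples. A union bound over their positions gives
$$\Pr[i\text{ is bad}]\le(t+1)^{d'}(1-\gamma)^{t-d'}\le e^{-\gamma t/2},$$
provided $c$ is small. These events are independent for different $i$. The probability that some $P$ has more than $N/20$ bad indices is thus at most $3^{dn}2^Ne^{-\gamma tN/40}=o(1)$. ∎

**Lemma 5.** *Fix sets $A_i$ satisfying the conclusion of Lemma 4, and assume $20kr\le\ell$. Let $i$ be uniform, and let $E$ consist of $r$ independent uniform samples from $L_i$. For every algorithm with $s\le d-5$ bits, there is a random dynamic stream of length at most $n^7$ with dataset $A_i\cup E$, independent of the algorithm's coins, on which the output meets $E$ with probability less than $1/3$.*

*Proof.* Begin with the stream of Lemma 3, independently of $i$ and $E$, and let $Z$ be its multiplicity vector. To reach a *target* vector $y\ge0$, apply the updates in $y-Z$ one coordinate at a time. Each multiplicity moves monotonically between two nonnegative values, so the stream is legal. Given $\sigma$, the remaining computation depends only on $y-Z$ and fresh coins. Consequently, the conditional output laws for two targets $y,y'$ are at distance at most $\|y-y'\|_\sigma$.

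Let $y$ be zero outside $A_i$, with independent uniform entries in $\{n+1,\dots,n+20n^2\}$ on $A_i$. Let $\chi$ be the sum of the unit vectors of the $r$ samples in $E$. Our stream has target $y+\chi$.

Except with probability $1/16+1/20+1/20$, three events occur: the matrix $P$ of Lemma 3 exists (pad it to $d$ rows), the index $i$ is not bad for it, and $E\subseteq\langle A_i\rangle_P$. Condition on such $\sigma,i,E$. Then $P\chi=Pw$ for an integer vector $w$ supported on $A_i$ with $\|w\|_\infty\le r\le n$. In particular, $y+w\ge0$ and $\|\chi-w\|_1\le2n^2$.

Replacing the target $y+\chi$ by $y+w$ changes the output law by at most $2n^2\eta=1/20$. Replacing $y+w$ by $y$ changes it by at most another $1/20$, since the laws of these two random targets are at distance at most $\|w\|_1/(20n^2)$.

In the experiment with target $y$, the output is independent of $E$ given $i$. It therefore meets $E$ with probability at most $kr/\ell\le1/20$. Adding all the terms gives $1/16+5/20<1/3$. ∎

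### 4.2 Finding a feasible solution

We now need a matroid of small rank in which each $A_i$ is a maximal set of rank $k-1$. The difficulty is that large random sets have large intersections. The next lemma allows this, provided that intersections of sufficiently many sets are small. Write $A_I=\bigcap_{i\in I}A_i$, with $A_\emptyset=U$.

**Lemma 6.** *Let $1\le b\le k/2$, and suppose that $|A_I|\le k-|I|$ whenever $b<|I|\le2b$. Then the sets $X$ satisfying*
$$|X\cap A_I|\le k-|I|\qquad\text{for all }|I|\le b\tag{1}$$
*form a matroid in which every singleton is independent, and*
$$\operatorname{rank}(W)=\min\Big\{|W|,\ \min_{|I|\le b}\big(k-|I|+|W\setminus A_I|\big)\Big\}.\tag{2}$$

*Proof.* The family is closed under subsets and contains all singletons. The right side of (2) bounds the size of each of its members inside $W$. It suffices to show that every maximal such member $X$ attains this bound, which is clear if $X=W$.

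Call $I$ *tight* if $|I|\le b$ and (1) holds with equality. By hypothesis, the inequality in (1) also holds for $b<|I|\le2b$. If $I$ and $J$ are tight, then
$$|X\cap A_{I\cap J}|\ge|X\cap A_I|+|X\cap A_J|-|X\cap A_{I\cup J}|\ge k-|I\cap J|,$$
so $I\cap J$ is tight.

Suppose $X\ne W$. By maximality, every point of $W\setminus X$ lies in $A_I$ for some tight $I$. The intersection $I^*$ of all tight sets is tight, and $A_{I^*}$ contains each such $A_I$. Hence $W\setminus A_{I^*}\subseteq X$, and $|X|=k-|I^*|+|W\setminus A_{I^*}|$. ∎

Let $\alpha(k)=\max\{1/2,\ 1-9/(2k+2)\}$.

**Theorem 3.** *For $3\le k\le n^{1/3}$, there is a matroid of rank $k$ on $U$ for which every one-pass algorithm that returns a feasible solution from a dynamic stream uses $\Omega(n^{\alpha(k)}/\log^2n)$ bits, whatever the metric.*

*Proof.* We draw the sets $A_i$ as in Subsection 4.1, with $r=1$.

For $k\le8$, choose a prime $q$ with $\sqrt n/2\le q\le\sqrt n$, and identify $\mathbb F_q^2$ with a subset of $U$. Let the $L_i$ be its $q^2$ nonvertical lines, and put $t=\lfloor q/20\rfloor$ and $b=1$. Two sets $A_i$ share at most one point, so Lemma 6 applies.

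For $k\ge9$, take $N=n$, $L_i=U$, $t=\lfloor n^{\alpha(k)}/20\rfloor$ and $b=\lfloor(k+1)/3\rfloor$. The hypothesis of Lemma 6 fails only if some $j$ sets share $k+1-j$ points, where $b<j\le2b$. In this range, $j(k+1-j)\ge2(k+1)^2/9$. A given set of $a$ points lies in $A_i$ with probability at most $(t/n)^a$. The probability of failure is therefore at most
$$b\,n^{k+1}(t/n)^{2(k+1)^2/9}\le b\cdot20^{-2(k+1)^2/9}<1/2.$$

In both cases, $t=\Omega(\sqrt n)$ and $t\le\ell/20$. For $i\ne j$, each sample of $A_i$ avoids $A_j$ and the earlier samples with conditional probability at least $9/10$. By a Chernoff bound, with probability $1-o(1)$ we have $|A_i\setminus A_j|\ge t/2\ge k$ for all $i\ne j$. Fix a family with this property that also satisfies the hypothesis of Lemma 6 and the conclusion of Lemma 4.

By (2), $\operatorname{rank}(A_i)\le k-1$. For $e\notin A_i$, we have $\operatorname{rank}(A_i+e)=k$. Indeed, $|A_i|\ge k$, the terms for $I=\emptyset$ and $I=\{i\}$ equal $k$, and the term for any $I$ containing some $j\ne i$ is at least $|A_i\setminus A_j|\ge k$. So the dataset $A_i+e$ has a feasible solution, and every feasible solution contains $e$.

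Suppose that a correct algorithm uses at most $d-5$ bits, and run it on the stream of Lemma 5, with $E=\{e\}$. With probability at least $19/20$ we have $e\notin A_i$. The algorithm thus outputs $e$ with probability at least $(19/20)(2/3)>1/3$, a contradiction. Since $d=\Theta(n^{\alpha(k)}/\log^2n)$, the theorem follows. ∎

Every coreset contains a feasible solution, so the bound also applies to coreset construction. For $k=3$ and constant $\epsilon$, it matches Theorem 2 up to logarithmic factors.

### 4.3 Improving a given solution

Suppose now that a feasible solution $Y$ is known in advance and is never deleted. To show that it cannot be improved much, we give the sets $A_i$ constant rank and hide $\lfloor k/2\rfloor$ points. Write
$$A(J)=\bigcup_{j\in J}A_j,\qquad g(J)=|A(J)|-\sum_{j\in J}(|A_j|-3).$$

**Lemma 7** (cf. [4]). *Suppose that $g(J)\ge|J|$ whenever $|J|\le2k$. Then the sets $X$ such that $|X|\le k$ and $|X\cap A(J)|\le g(J)$ for all $|J|\le2k$ form a matroid in which every singleton is independent.*

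*Proof.* The family is closed under subsets and contains all singletons. Let $X$ be a maximal member inside a set $W$. We show that no member inside $W$ is larger, and may assume $|X|<k$. The slack
$$g(J)-|X\cap A(J)|=|A(J)\setminus X|-\sum_{j\in J}(|A_j|-3)$$
is submodular in $J$, and is nonnegative for $|J|\le2k$. Call $J$ *tight* if $|J|\le2k$ and its slack is zero. A tight set satisfies $|J|\le g(J)\le|X|<k$, so by submodularity the union of two tight sets is tight.

Let $J^*$ be the union of all tight sets. Maximality gives $W\setminus X\subseteq A(J^*)$. Hence $|X|=g(J^*)+|W\setminus A(J^*)|$, which bounds the size of every member inside $W$. ∎

**Theorem 4.** *Consider sum-DMMC in dynamic streams, with a feasible solution $Y$ supplied in advance.*

1. *For every matroid, ratio $1/k$ is attainable in one pass with $\tilde O(1)$ bits, in addition to those storing $Y$ and the output.*
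2. *For $13\le k\le n^{1/10}$, there is a matroid on $n$ points of the line for which attaining ratio $12/k$ in one pass requires $\Omega(n^{1/4}/(k^2\log^2n))$ bits.*

*Proof.* For the first part, let $\delta$ be the largest distance between two points of $S$ that form an independent pair. The optimum is at most $\binom k2\delta$. Theorem 2, with solution size $2$ and $\epsilon=1/2$, yields an independent pair at distance at least $\delta/2$. Extend this pair to a feasible solution using points of $Y$. By the triangle inequality, its diversity is at least $(k-1)\delta/2$.

For the second part, place a set $L$ at positions $1,\dots,n-k$, and place $Y$ at positions $n^4+1,\dots,n^4+k$. A solution with $j$ points in $L$ has diversity within $k^2n$ of $j(k-j)n^4$. Draw the $A_i$ as in Subsection 4.1, with
$$N=n,\qquad L_i=L,\qquad t=\lfloor n^{1/4}/(8k)\rfloor,\qquad r=\lfloor k/2\rfloor.$$

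If $|J|=j$ and $g(J)<j$, then at least $2j$ of the $jt$ samples forming $A(J)$ repeat an earlier sample. This has probability at most $(jt)^{2j}(jt/\ell)^{2j}$. As $\ell\ge n/2$, the hypothesis of Lemma 7 fails with probability at most
$$\sum_{j=1}^{2k}\left(\frac{n(2kt)^4}{\ell^2}\right)^j\le\sum_{j\ge1}64^{-j}<1/2.$$
Fix a family satisfying this hypothesis and the conclusion of Lemma 4. In the resulting matroid, $Y$ is independent and each $A_i$ has rank at most $3$.

Suppose that an algorithm uses at most $d-5$ bits. Feed it $Y$, and apply Lemma 5 from the resulting state, so that the dataset is $Y\cup A_i\cup E$. The probability that two samples of $E$ coincide or lie in a common $A_j$ is at most $r^2(1/\ell+nt^2/\ell^2)=o(1)$. Otherwise, $|E\cap A(J)|\le|J|\le g(J)$ for all $|J|\le2k$, so $E$ together with $k-r$ points of $Y$ is feasible. The optimum is then at least $(k^2-1)n^4/4-k^2n$.

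A feasible solution avoiding $E$ has at most three points in $L$. Its diversity is at most $3(k-3)n^4+k^2n$, which is less than $12/k$ times the optimum. An algorithm with ratio $12/k$ must therefore meet $E$ with probability at least $2/3-o(1)$, contradicting Lemma 5. ∎

Ratios close to one cost more. Let $k_0\ge3$ and $4k_0\le k\le n^{1/10}$. Keep the same placement, put the rank-$k_0$ matroid of Theorem 3 on $L$, and leave the points of $Y$ unconstrained. If $S\cap L$ has rank $k_0$, a solution with fewer than $k_0$ points in $L$ has ratio at most
$$\Big(1-\frac1{k_0}\Big)\Big(1+\frac1{3k_0}\Big)+O(k^2/n^3)<1-\frac1{2k_0}.$$
Attaining ratio $1-\epsilon$ with $\epsilon=1/(2k_0)$ therefore requires finding a basis of $S\cap L$. By Theorem 3, this takes $\tilde\Omega(n^{1-9\epsilon})$ bits, even when $Y$ is supplied.

### 4.4 Streams without multiple copies

When multiplicities are at most one, Lemma 3 is not available. We can still prove a lower bound if the algorithm has to learn the matroid through its oracle, since a single random set of low rank is hard to discover.

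**Theorem 5.** *Let $k\ge3$, $Q\ge1$ and $t=\lfloor n/(3Q^{1/k})\rfloor\ge200k$. Suppose that a one-pass algorithm returns a feasible solution for every matroid, which it accesses only through at most $Q$ independence queries in total. Then it uses $\Omega(t)$ bits, even on streams of length at most $2n$ with multiplicities at most one.*

*Proof.* Let $x\in\{0,1\}^U$ be uniform, with support $X$. Independently, let $W$ be a uniform $t$-subset of $U$, let $e$ be uniform in $W$, and put $A=W-e$. The independent sets are the sets of size at most $k$, except for the $k$-subsets of $A$. They form a matroid by Lemma 6. Insert $X$ and then delete $X\setminus W$, both in increasing order. Guess that $x_e=1$ exactly when the algorithm outputs $e$.

If $x_e=1$, then $|X\cap A|\ge k-1$ with probability at least $0.99$. In that case a feasible solution exists, and each one contains $e$. The guess is thus correct with probability at least $0.66$.

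If $x_e=0$, then given $X$ and $A$, the point $e$ is uniform in $U\setminus(X\cup A)$ and does not affect the run. This set has at least $n/4$ points with probability at least $0.99$. So $e$ is output with probability at most $0.01+4k/n\le0.02$. Overall, the guess is correct with probability at least $0.82$.

Now answer all queries made before the deletions according to the uniform matroid of rank $k$, and let $\sigma$ consist of $\omega$ and the state after the insertions. This changes the run only if one of those queries is a $k$-subset of $A$, which has probability at most $Q(t/n)^k\le1/27$. Hence $x_e$ can be guessed with probability greater than $3/4$ from $\sigma$, $W$, $e$ and $x_{U\setminus W}$.

The pair $(x,\sigma)$ is independent of $(W,e)$. For each fixed $W$, independence of the bits of $x$ gives
$$\sum_{u\in W}I(x_u;\sigma\mid x_{U\setminus W})\le I(x_W;\sigma\mid x_{U\setminus W})\le s.$$
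Fano's inequality [9] now yields $s/t\ge1-H_2(1/4)$, where $H_2$ is the binary entropy function. ∎

For $Q=n^c$, the bound is $\Omega(n^{1-c/k})$. The algorithm of Theorem 2 makes polynomially many queries, with an exponent independent of $k$. For such algorithms, the memory requirement is therefore $n^{1-\Theta(1/k)}$ in this restricted model as well.

## 5 Conclusions

Under deletions, the streaming coresets for DMMC can still be computed in small memory for partition and transversal matroids. For general matroids, equally small coresets exist, but finding one requires $n^{1-\Theta(1/k)}$ bits.

We have determined the exact exponent only for $k\le3$. For $k=4$ it lies between $1/2$ and $2/3$, and for large $k$ the constant multiplying $1/k$ lies between $1$ and $9/2$. It is also open whether the query restriction in Theorem 5 can be removed. The natural approach leads to the nonlinear index coding problem discussed in [18]. Finally, $k$ passes suffice to find a basis in $\tilde O(k)$ bits, by sampling outside the current span in each pass. The tradeoff between passes and memory remains to be determined.
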